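# A Cube-Root Law for Cognitive Radio Network Duality with Fixed Dual Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network duality replaces a wireless network by one with reversed links. Under $K$ power budget and interference temperature constraints, the known exact dualities use a different reversed network for each constraint or operating point. We determine the exact worst-case loss when only $M$ fixed reversed networks are allowed. The links have single antennas and treat interference as noise. The reversed networks may have any noise and any monotone constraints on their powers. We ask for the smallest $c$ such that a signal-to-interference-plus-noise ratio (SINR) vector feasible on either side becomes feasible on the other after division by $c$. In the worst case, it is the root $c\ge1$ of $c^3-c=\lceil K/M\rceil-1$. One dual network therefore loses a factor of about $K^{1/3}$, and any number below $K$ can lose more than $1.32$. The optimal duals are explicit and have linear constraints. We also find the exact worst-case tradeoff between the two directions, for every $M$ under monotone constraints and for $M=1$ under convex constraints.**

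***Index Terms*—Network duality, cognitive radio networks, power control, feasible SINR region, lower bounds.**

## I. Introduction

Links that share a spectrum are coupled through interference. In a cognitive radio network, they must also respect power budgets and interference temperature limits. The SINR vectors attainable under these constraints form the feasible region over which a utility is maximized. Zheng and Tan [1] study this problem through a *dual network*, in which every link is reversed and which is meant to reproduce the SINR performance of the primal network. Their dual network is built from the constraint that is tight at the operating point, so their algorithm selects it anew at every outer iteration.

Two questions arise. First, how well can one dual network, fixed in advance, reproduce the entire feasible region? Second, how much is gained by keeping a few dual networks instead of one per constraint? A converse is not immediate, because the designer is free to choose both the dual noise and the dual constraints.

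Several works treat related questions. The exact duality under one weighted power constraint is developed in [2]–[4]. The authors in [5], [6] handle multiple constraints by optimizing over the dual noise, and the authors in [7] use the same principle for max-min SINR. The authors in [8] express the capacity region of a multiple-access channel with individual budgets as an intersection of dual broadcast regions. Each of these treatments of multiple constraints uses a family of dual networks. The authors in [9] prove a duality for cellular networks in generalized degrees of freedom, which does not register factors that depend only on the network size.

For one fixed dual network, applying the classical duality to the sum of the $K$ constraints gives an SINR factor of $\sqrt K$ in each direction (see Section III). We know of no better earlier bound, and of no earlier converse that allows arbitrary dual noise and constraints.

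Our contributions are the following.

- We construct a dual network with $K$ linear constraints whose factor in each direction is the root of $c^3-c=K-1$. It is computed from the primal noise and constraint vectors alone.
- We prove that this factor is optimal in the worst case, even among duals that depend on the channel and have nonlinear monotone constraints. With $M$ dual networks, splitting the constraints evenly among them is worst-case optimal.
- We determine the worst-case tradeoff between the two directions. If a single dual must certify primal feasibility, the loss is exactly $K$ with convex constraints. It falls to about $\sqrt K$ with nonlinear constraints that use the dual interference temperature.
- We show that cube-root growth already occurs for planar path-loss networks with individual power limits.

Section II gives the system model. Section III states the main theorems, and Section IV presents the constructions behind them. Section V evaluates the bounds, and Section VI concludes. The proofs are in the Appendix.

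Vector inequalities are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\circ$ for the entrywise product, $\mathbf e_k$ for a coordinate vector, and $[K]=\{1,\dots,K\}$. The $k$th entry of $\mathbf u$ is written $u_k$ or $u(k)$.

## II. System Model

There are $L$ single-antenna links with noise powers $\mathbf n>\mathbf 0$. The gain from transmitter $k$ to receiver $l\ne k$ is $F_{lk}\ge0$, and $F_{ll}=0$. The direct gains rescale each SINR equally in the primal and dual networks, so we set them to one. At power $\mathbf p\ge\mathbf 0$, the interference temperature is $\mathbf q=\mathbf F\mathbf p+\mathbf n$, and link $l$ has SINR $\gamma_l=p_l/q_l$.

The network has $K$ constraints
$$\mathbf a_i^\top\mathbf p\le1,\qquad \mathbf a_i\ge\mathbf 0,\quad i\in[K].$$
This covers both types of constraint in [1]. A power budget $\mathbf w^\top\mathbf p\le\bar p$ has $\mathbf a=\mathbf w/\bar p$. A temperature limit $q_l\le\bar q_l$, with $\bar q_l>n_l$, has $\mathbf a=\mathbf F^\top\mathbf e_l/(\bar q_l-n_l)$.

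Write $\boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\gamma)$. On the set $\Omega=\{\boldsymbol\gamma\ge\mathbf 0:\rho(\boldsymbol\Gamma\mathbf F)<1\}$, define
$$\mathbf R(\boldsymbol\gamma)=\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf F\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf F\boldsymbol\Gamma\mathbf F\boldsymbol\Gamma+\cdots,\qquad \mathbf p(\boldsymbol\gamma)=\mathbf R(\boldsymbol\gamma)\mathbf n. \tag{1}$$
The power $\mathbf p(\boldsymbol\gamma)$ attains $\boldsymbol\gamma$. Conversely, suppose that $\mathbf p$ attains $\boldsymbol\gamma$. Then $\boldsymbol\Gamma\mathbf F\mathbf p<\mathbf p$ on the support of $\mathbf p$, and the other rows of $\boldsymbol\Gamma\mathbf F$ vanish. Hence $\boldsymbol\gamma\in\Omega$ and $\mathbf p=\mathbf p(\boldsymbol\gamma)$. The feasible SINR region is therefore
$$\mathcal P=\{\boldsymbol\gamma\in\Omega:\mathbf a_i^\top\mathbf p(\boldsymbol\gamma)\le1\text{ for all }i\}.$$

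The reversed network has gain matrix $\mathbf F^\top$. Given a noise vector $\mathbf u\ge\mathbf 0$, its power for the SINR assignment $\boldsymbol\gamma\in\Omega$ is the solution of $\mathbf s=\boldsymbol\Gamma(\mathbf F^\top\mathbf s+\mathbf u)$, namely
$$\mathbf s(\boldsymbol\gamma;\mathbf u)=\mathbf R(\boldsymbol\gamma)^\top\mathbf u .$$
The classical duality [2]–[4] is the identity
$$\mathbf u^\top\mathbf p(\boldsymbol\gamma)=\mathbf n^\top\mathbf s(\boldsymbol\gamma;\mathbf u). \tag{2}$$

## III. Duality with Fixed Dual Networks

*Definition 1:* An *$M$-fold dual* consists of noise vectors $\mathbf u_1,\dots,\mathbf u_M\ge\mathbf 0$ and a monotone set $\mathcal S\subseteq(\mathbb R_+^L)^M$ of admissible powers. Monotone means that lowering any powers preserves admissibility. The SINR region of the dual is
$$\mathcal D=\{\boldsymbol\gamma\in\Omega:(\mathbf s(\boldsymbol\gamma;\mathbf u_1),\dots,\mathbf s(\boldsymbol\gamma;\mathbf u_M))\in\mathcal S\}.$$
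The dual is *convex* if $\mathcal S$ is convex, *linear* if $\mathcal S$ is a polyhedron, and *single* if $M=1$.

*Definition 2:* For $A,B\ge1$, a dual has *accuracy* $(A,B)$ if
$$\boldsymbol\gamma\in\mathcal P\Rightarrow\boldsymbol\gamma/A\in\mathcal D
\qquad\text{and}\qquad
\boldsymbol\gamma\in\mathcal D\Rightarrow\boldsymbol\gamma/B\in\mathcal P .$$

*Remark 1:* The noise vectors and $\mathcal S$ may depend on all the primal data. Monotone sets include the dual power and temperature constraints of [1], as well as constraints that couple the $M$ networks. Some restriction is needed: for $\mathbf u>\mathbf 0$ the dual power determines $\boldsymbol\gamma$, so an arbitrary set could simply encode $\mathcal P$.

Identity (2) gives two benchmarks. First, taking $\mathbf u_i=\mathbf a_i$ and $\mathbf n^\top\mathbf s_i\le1$ gives an exact $K$-fold dual. For a temperature limit, this noise is proportional to a row of $\mathbf F$, whereas [1, Definition 2] uses a power weight. Our converses cover either choice.

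Second, taking $\mathbf u=\sum_i\mathbf a_i$ and $\mathbf n^\top\mathbf s\le B$ gives a single dual of accuracy $(A,B)$ whenever $AB\ge K$. This follows from $\mathbf p(\boldsymbol\gamma/\lambda)\le\mathbf p(\boldsymbol\gamma)/\lambda$ for $\lambda\ge1$.

*Theorem 1:* Fix integers $K,M\ge1$ and reals $A,B\ge1$. Every network with $K$ constraints has an $M$-fold dual of accuracy $(A,B)$ if and only if
$$A(AB-1)\ge\lceil K/M\rceil-1. \tag{3}$$
If (3) fails, there is a counterexample with all cross gains positive.

*Theorem 2:* Every network with $K$ constraints has a linear $M$-fold dual of accuracy $(A,B)$ if
$$\min\{A,B\}\,(AB-1)\ge\lceil K/M\rceil-1. \tag{4}$$
If $M=1$ and (4) fails, some network with $K$ constraints and $3K$ links has no convex single dual of accuracy $(A,B)$.

The two conditions agree when $A\le B$. Let $c_K$ be the root in $[1,\infty)$ of $c^3-c=K-1$, so that $c_K=(1+o(1))K^{1/3}$.

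*Corollary 1:* The least $c$ such that every network with $K$ constraints has an $M$-fold dual of accuracy $(c,c)$ is $c_{\lceil K/M\rceil}$. Linear duals attain it. In particular, guaranteeing any factor below $c_2=1.3247\ldots$ requires $K$ dual networks.

*Remark 2:* Suppose that $U(\lambda\boldsymbol\gamma)=U(\boldsymbol\gamma)+\log\lambda$. Examples are the logarithm of the minimum weighted SINR and proportional fairness with weights summing to one. Maximizing $U$ over $\mathcal D$ and dividing the solution by $B$ gives a feasible point with utility loss at most $\log(AB)$. Summing the constraints gives $AB=K$. By Theorems 1 and 2, the least product that a single dual can guarantee is $c_K^2\approx K^{2/3}$ with convex constraints, and $(1+\sqrt{4K-3})/2$ with monotone constraints.

## IV. Optimal Dual Networks and Worst-Case Networks

### A. The Optimal Dual Network

Let $\mathbf u=\sum_i\mathbf a_i$. Divide the primal noise among the constraints by setting
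$$m_i(k)=\begin{cases}n_k\,a_i(k)/u_k,&u_k>0,\\ n_k/K,&u_k=0.\end{cases}$$
Then $\sum_i\mathbf m_i=\mathbf n$ and $\mathbf m_i\circ\mathbf u=\mathbf a_i\circ\mathbf n$.

Let $\mathbf t=\mathbf F^\top\mathbf s+\mathbf u$ be the dual interference temperature. Put $\phi_k(\mathbf s)=1-u_k/t_k$ if $u_k>0$, and $\phi_k(\mathbf s)=1$ otherwise. Define
$$\sigma_i(\mathbf s)=\mathbf m_i^\top\mathbf s,\qquad \psi_i(\mathbf s)=\mathbf m_i^\top(\boldsymbol\phi(\mathbf s)\circ\mathbf s).$$
Thus $\sigma_i$ is the dual power charged to constraint $i$, and $\psi_i\le\sigma_i$ is the part of it spent against interference. Both are nondecreasing in $\mathbf s$. Each of the following systems therefore defines a monotone set:
$$\frac{\sigma_i(\mathbf s)}{B}+\frac1{B^2}\sum_{j\ne i}\psi_j(\mathbf s)\le1,\qquad i\in[K], \tag{5}$$
$$\frac{\sigma_i(\mathbf s)}{B}+\frac1{B^2}\sum_{j\ne i}\sigma_j(\mathbf s)\le1,\qquad i\in[K]. \tag{6}$$

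*Lemma 1:* With noise $\mathbf u$, the dual (5) has accuracy $(A,B)$ if $A(AB-1)\ge K-1$. The linear dual (6) has accuracy $(A,B)$ if $\min\{A,B\}(AB-1)\ge K-1$.

The cube root arises as follows. Link reversal preserves the power spent against noise for each constraint separately. It preserves the power spent against interference only in total, so an amount of order $K$ may fall on one constraint. Dividing the SINRs by $c$ shrinks that amount by at least $c^2$, and the dual budget absorbs one more factor $c$.

### B. Lower Bounds for a Single Dual Network

Call a network *partitioned* if $\mathbf n=\mathbf 1$ and the $\mathbf a_i$ are the indicator vectors of $K$ classes that partition the links.

A link that interferes with many classes needs a large dual power. Once that power is admissible, the link can also use it while all other links are silent. The next lemma quantifies the resulting error.

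*Lemma 2:* In a partitioned network, let $k$ be a link. Let $\boldsymbol\pi\ge\mathbf 0$ vanish on the class of $k$, satisfy $\mathbf a_j^\top\boldsymbol\pi\le1$ for all $j$, and have support $Y$. Suppose that, for some $\mu>0$ and $\eta\ge0$,
$$F_{lk}=\mu\quad(l\in Y),\qquad F_{ll'}\le\eta\quad(l\in Y\cup\{k\},\ l'\in Y).$$
If an $M$-fold dual of accuracy $(A,B)$ satisfies $\boldsymbol\pi^\top\mathbf u_r\ge\tau u_r(k)$ for all $r$, where $\tau\ge0$, then
$$B\ge\frac1{1+K\eta}\left(\frac1A+\frac{\mu}{1+\mu+K\eta}\cdot\frac{\tau}{A^2}\right). \tag{7}$$

The *three-layer network* is the partitioned network with links $(t,i)\in\mathbb Z_3\times[K]$, where $t$ is the layer and $i$ is the class. Transmitter $(t,i)$ has gain $\mu$ to receiver $(t+1,j)$ for each $j\ne i$. All other cross gains are zero.

*Lemma 3:* A single dual of accuracy $(A,B)$ for the three-layer network satisfies
$$A(AB-1)\ge(K-1)\frac{\mu}{1+\mu}. \tag{8}$$
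If the dual is convex, then for every $\delta\in(0,1)$ it also satisfies
$$B(AB-1)\ge(K-1)\frac{(1-\delta)\mu\delta}{A+\mu\delta}. \tag{9}$$

A similar network can be placed in the plane.

*Theorem 3:* Let $\alpha>0$, let $N\ge1$ be an integer, and let $A,B\ge1$ satisfy $A(AB-1)<N$. There is a planar network of $3N$ links, with co-located nodes allowed, that has no single dual of accuracy $(A,B)$. Its gains are $(\text{distance})^{-\alpha}$, its noise powers are equal, and its only constraints are $p_l\le1$.

With Corollary 1, this shows that the worst-case symmetric factor for such networks with $L$ links is $\Theta(L^{1/3})$.

### C. Lower Bound for Several Dual Networks

For one dual network, Lemma 2 is applied to a link with the smallest dual noise. With several dual networks, no link need be smallest in all of them. The following lemma supplies a substitute. An oriented graph is a directed graph with no loops or opposite arcs. It is triangle-free if its underlying undirected graph is.

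*Lemma 4:* For every integer $J\ge1$ and every $\varepsilon\in(0,1)$, there is a finite triangle-free oriented graph $X$ with the following property. For every map $\mathbf z:V(X)\to\mathbb R_+^J$, some vertex $x$ and some probability distribution $\omega$ on its out-neighbors satisfy
$$\sum_y\omega_y\,\mathbf z(y)\ge(1-\varepsilon)^2\,\mathbf z(x).$$

The graph is a backward blow-up, a construction of Aboulker, Havet, Pirot and Schabanel [10]. The counterexample in Theorem 1 places $K$ links at each of its vertices. We do not try to minimize its size, which is very large.

*Remark 3:* Theorems 1 and 2 have the same thresholds if all $K$ constraints must be temperature limits. Given a partitioned counterexample, add $K$ primary links that cause no interference. Let primary receiver $i$ have unit noise, unit gain from class $i$, zero gain from the other classes, and limit $\bar q=2$. This limit is exactly the $i$th constraint. Silencing the new links turns any dual of the enlarged network into a dual of the original one, and preserves accuracy and convexity.

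## V. Numerical Examples

The table lists worst-case factors for a single dual network.

| $K$ | Summed constraints, $A=B$ | Optimal, $A=B$ | Optimal $B$ for $A=1$ | Optimal $A$ for $B=1$, convex | Optimal $A$ for $B=1$, monotone |
|---|---|---|---|---|---|
| 2 | 1.41 | 1.32 | 2 | 2 | 1.62 |
| 7 | 2.65 | 2 | 7 | 7 | 3 |
| 25 | 5 | 3 | 25 | 25 | 5.42 |
| 121 | 11 | 5 | 121 | 121 | 11.47 |
| 991 | 31.48 | 10 | 991 | 991 | 31.97 |

Consider seven cells with unit noise and a unit power budget per cell. For $A=B=2$, the dual (6) has unit noise and the constraints
$$(\text{dual power of cell }i)+(\text{total dual power})\le4,\qquad i\in[7].$$
For all channel gains and any number of links per cell, the two SINR regions agree within a factor of $2$, or about 3 dB.

On the three-layer network with $21$ links and $\mu=99$, inequality (8) rules out every factor below $1.99$. Strong gains are not needed for a substantial gap: with $\mu=1$, it still rules out every factor below $1.67$.

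## VI. Conclusion

We determined how far network duality under $K$ linear constraints can be compressed in the worst case. An exact description needs one dual network per constraint. At an SINR tolerance $c$ in each direction, one dual network can serve $\lfloor c^3-c+1\rfloor$ constraints, and coupling the dual networks does not improve this number. We have not determined the threshold for convex duals when $M\ge2$ and $A>B$. In that case (3) is necessary and (4) is sufficient.

## Appendix

### A. Proof of Lemma 1

For $\boldsymbol\gamma\in\Omega$, define the nonnegative quantities
$$f_i=\mathbf a_i^\top\boldsymbol\Gamma\mathbf n,\qquad g_i=\mathbf a_i^\top(\mathbf R-\boldsymbol\Gamma)\mathbf n,\qquad h_i=\mathbf u^\top(\mathbf R-\boldsymbol\Gamma)\mathbf m_i .$$
At $\mathbf s=\mathbf s(\boldsymbol\gamma;\mathbf u)$ we have $s_k=\gamma_kt_k$. Thus $\phi_ks_k=s_k-\gamma_ku_k$, also when $u_k=0$. Using $\mathbf m_i\circ\mathbf u=\mathbf a_i\circ\mathbf n$, we obtain
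$$\mathbf a_i^\top\mathbf p(\boldsymbol\gamma)=f_i+g_i,\qquad \sigma_i=f_i+h_i,\qquad \psi_i=h_i .$$
Moreover,
$$\sum_jg_j=\mathbf u^\top(\mathbf R-\boldsymbol\Gamma)\mathbf n=\sum_jh_j. \tag{10}$$
By (1), dividing $\boldsymbol\gamma$ by $\lambda\ge1$ divides $f_i$ by $\lambda$, and divides $g_i$ and $h_i$ by at least $\lambda^2$. Below, $f_i,g_i,h_i$ are always evaluated at $\boldsymbol\gamma$.

*Dual to primal.* Suppose that $\mathbf s(\boldsymbol\gamma;\mathbf u)$ satisfies (5), which is implied by (6). By (10) and $B\ge1$,
$$\mathbf a_i^\top\mathbf p(\boldsymbol\gamma/B)\le\frac{f_i}B+\frac{g_i}{B^2}\le\frac{f_i}B+\frac1{B^2}\sum_jh_j\le\frac{f_i+h_i}B+\frac1{B^2}\sum_{j\ne i}h_j\le1.$$
Hence $\boldsymbol\gamma/B\in\mathcal P$.

*Primal to dual.* Let $\boldsymbol\gamma\in\mathcal P$, so that $f_j+g_j\le1$ for all $j$. At $\boldsymbol\gamma/A$, the left side of (5) is at most
$$\frac{f_i}{AB}+\frac{\sum_jh_j}{A^2B}=\frac{f_i}{AB}+\frac{\sum_jg_j}{A^2B}\le\frac1{AB}\Big(1+\sum_{j\ne i}\frac{g_j}A\Big).$$
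This is at most one if $A(AB-1)\ge K-1$.

At the same point, the left side of (6) exceeds that of (5) by $\sum_{j\ne i}f_j/(AB^2)$. It is therefore at most
$$\frac1{AB}\Big(1+\sum_{j\ne i}\Big(\frac{g_j}A+\frac{f_j}B\Big)\Big)\le\frac1{AB}\Big(1+\frac{K-1}{\min\{A,B\}}\Big).$$
This is at most one if $\min\{A,B\}(AB-1)\ge K-1$. ∎

### B. Proof of Lemma 2

Let $\lambda$ denote the right side of (7). The power $\mathbf e_k+\boldsymbol\pi$ is feasible, so its SINR vector $\boldsymbol\gamma$ lies in $\mathcal P$. Since $\mathbf 1^\top\boldsymbol\pi\le K$,
$$\gamma_k\ge\frac1{1+K\eta},\qquad \gamma_l\ge\frac{\pi_l}{1+\mu+K\eta}\quad(l\in Y).$$
Keeping the first two terms of (1) gives, for every $r$,
$$s_k(\boldsymbol\gamma/A;\mathbf u_r)\ge\frac{\gamma_ku_r(k)}A+\frac{\gamma_k\mu}{A^2}\sum_{l\in Y}\gamma_lu_r(l)\ge\lambda u_r(k).$$

Now let link $k$ transmit alone. Since $F_{kk}=0$, we have $\lambda\mathbf e_k\in\Omega$, and
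$$\mathbf s(\lambda\mathbf e_k;\mathbf u_r)=\lambda u_r(k)\mathbf e_k\le\mathbf s(\boldsymbol\gamma/A;\mathbf u_r)\qquad\text{for all }r.$$
As $\boldsymbol\gamma/A\in\mathcal D$ and $\mathcal S$ is monotone, $\lambda\mathbf e_k\in\mathcal D$. Hence $(\lambda/B)\mathbf e_k\in\mathcal P$. This assignment needs power $\lambda/B$ on link $k$, so $\lambda\le B$. ∎

### C. Proof of Lemma 3

Let $\mathbf u$ be the dual noise, and let $k=(t,i)$ minimize its entries. Apply Lemma 2 with $\boldsymbol\pi$ the indicator of $\{(t+1,j):j\ne i\}$, $\eta=0$ and $\tau=K-1$. Rearranging (7) gives (8).

Now suppose that $\mathcal S$ is convex. Let $\boldsymbol\chi$ be the indicator of layer $t-1$. Links in one layer do not interfere with each other, so $\boldsymbol\chi$ and $\mathbf e_k$ both lie in $\mathcal P$. The dual powers of $\boldsymbol\chi/A$ and $\mathbf e_k/A$ are thus admissible, and so is their convex combination
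$$\bar{\mathbf s}=\frac{1-\delta}A\,\mathbf u\circ\boldsymbol\chi+\frac\delta A\,u_k\mathbf e_k .$$

Define $\boldsymbol\gamma'$ by
$$\gamma'_k=\frac\delta A,\qquad \gamma'_{(t-1,i)}=\frac{1-\delta}A,\qquad \gamma'_{(t-1,j)}=\frac{1-\delta}{A+\mu\delta}\quad(j\ne i),$$
with all other entries zero. Among the active links, the only primal interference goes from the links $(t-1,j)$, $j\ne i$, to link $k$. Therefore $\boldsymbol\gamma'\in\Omega$.

The dual power of $\boldsymbol\gamma'$ equals $\bar{\mathbf s}$ at $k$ and at $(t-1,i)$. At $(t-1,j)$ with $j\ne i$, the choice of $k$ shows that it equals
$$\frac{1-\delta}{A+\mu\delta}\Big(u_{(t-1,j)}+\frac{\mu\delta}Au_k\Big)\le\frac{1-\delta}A\,u_{(t-1,j)} .$$
By monotonicity $\boldsymbol\gamma'\in\mathcal D$, so $\boldsymbol\gamma'/B\in\mathcal P$. The constraint of class $i$ at this point reads
$$\frac{1-\delta}{AB}+\frac\delta{AB}\left(1+\frac{(K-1)\mu(1-\delta)}{B(A+\mu\delta)}\right)\le1,$$
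which is (9). ∎

### D. Proof of Lemma 4

Let $\beta=1/(1-\varepsilon)$. Choose an integer $T$ with $\beta^{T-1}\ge J/\varepsilon$, and put $Q=(T+1)^J$.

*The graph (cf. [10, Lemma 4.2]).* Finite triangle-free graphs of arbitrarily large chromatic number exist [11]. Take one, $H$, with chromatic number above $Q^{Q+1}$, and order its vertices. Let $V(X)=V(H)\times[Q+1]$. For each edge $vw$ of $H$ with $v<w$, include the arcs $(v,a)\to(w,a)$ for all $a$, and $(w,a)\to(v,b)$ for all $a\ne b$. Then $X$ is oriented and triangle-free.

Every $Q$-coloring of $V(X)$ has a monochromatic directed cycle. Indeed, the coloring assigns each vertex of $H$ a list of $Q+1$ colors, and two adjacent vertices $v<w$ must receive the same list. Two positions $a\ne b$ in this list have the same color. The required cycle is
$$(v,a)\to(w,a)\to(v,b)\to(w,b)\to(v,a).$$

*The coloring.* Given $\mathbf z$, call a coordinate $\nu\in[J]$ *easy at $x$* if $z_\nu(x)=0$, or if some out-neighbor $y$ of $x$ has $z_\nu(y)\ge(J/\varepsilon)z_\nu(x)$. For positive entries, write $\ell_\nu(x)=\lfloor\log_\beta z_\nu(x)\rfloor$. Color $x$ by the $J$-tuple whose $\nu$th entry is a star if $\nu$ is easy at $x$, and is $\ell_\nu(x)\bmod T$ otherwise. This uses at most $Q$ colors, so there is a monochromatic directed cycle $C$. All its vertices have the same easy coordinates.

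Let $\nu$ be a coordinate that is not easy on $C$. Each arc $x\to y$ of $C$ has $0<z_\nu(y)<\beta^{T-1}z_\nu(x)$, which gives $\ell_\nu(y)<\ell_\nu(x)+T$. These two levels are congruent modulo $T$, so $\ell_\nu(y)\le\ell_\nu(x)$. Since $C$ is a cycle, $\ell_\nu$ is constant on it. Consequently,
$$z_\nu(y)\ge(1-\varepsilon)z_\nu(x)\qquad\text{for every arc }x\to y\text{ of }C. \tag{11}$$

*The distribution.* Fix an arc $x\to y_0$ of $C$. For each easy coordinate $\nu$ with $z_\nu(x)>0$, place mass $\varepsilon/J$ on an out-neighbor that makes it easy. Place the remaining mass, which is at least $1-\varepsilon$, on $y_0$. Each easy coordinate then has mean at least $z_\nu(x)$. By (11), every other coordinate has mean at least $(1-\varepsilon)^2z_\nu(x)$. ∎

### E. Proof of Theorem 1

*Sufficiency.* Split the constraints into at most $M$ nonempty groups, each of size at most $\lceil K/M\rceil$. Apply the dual (5) to each group, and let $\mathcal S$ be the product of the resulting sets. Any unused dual networks are left unconstrained. Then $\mathcal P$ and $\mathcal D$ are the intersections of the primal and dual regions of the groups. Both implications of Definition 2 hold for each group by Lemma 1, so they hold for the intersections.

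*Necessity.* Put $\kappa=\lceil K/M\rceil-1$, and suppose that (3) fails. Then $B<1/A+\kappa/A^2$. Choose $\varepsilon,\eta>0$ small and $\mu$ large, so that (7) is false for $\tau=(1-\varepsilon)^2\kappa$.

Take $X$ from Lemma 4 with $J=MK$. Form the partitioned network with links $(x,i)\in V(X)\times[K]$, where $i$ is the class. Transmitter $(x,i)$ has gain $\mu$ to receiver $(y,j)$ whenever $x\to y$. All other cross gains equal $\eta$.

Suppose that an $M$-fold dual has accuracy $(A,B)$. Apply Lemma 4 to $\mathbf z(x)=(u_r(x,j))_{r\in[M],\,j\in[K]}$ to obtain $x$ and $\omega$. For each $r$, at most $\kappa$ classes $i$ satisfy
$$(\kappa+1)\,u_r(x,i)>\sum_{j}u_r(x,j).$$
Since $M\kappa<K$, some class $i$ satisfies this for no $r$. For that class,
$$\sum_{j\ne i}u_r(x,j)\ge\kappa\,u_r(x,i)\qquad\text{for all }r.$$

Let $k=(x,i)$. Set $\pi_{(y,j)}=\omega_y$ when $x\to y$ and $j\ne i$, and set the other entries to zero. Then $\boldsymbol\pi$ has mass one on each class other than $i$, and
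$$\boldsymbol\pi^\top\mathbf u_r\ge(1-\varepsilon)^2\sum_{j\ne i}u_r(x,j)\ge\tau u_r(k)\qquad\text{for all }r.$$
Because $X$ is oriented and triangle-free, no arc goes from an out-neighbor of $x$ to $x$ or to another out-neighbor. The gain conditions of Lemma 2 therefore hold. Hence (7) is true, a contradiction. ∎

### F. Proof of Theorem 2

For sufficiency, use the grouping in Appendix E with the linear dual (6).

Now let $M=1$ and suppose that (4) fails. If $A(AB-1)<K-1$, then (8) fails for large $\mu$. Otherwise $B(AB-1)<K-1$. With $\delta=\mu^{-1/2}$, the right side of (9) tends to $K-1$ as $\mu\to\infty$, so (9) fails for large $\mu$. In either case, Lemma 3 shows that the three-layer network has no convex single dual of accuracy $(A,B)$. ∎

### G. Proof of Theorem 3

Take an equilateral triangle with unit sides and vertices $o_t$, $t\in\mathbb Z_3$. Let $0<\delta\le1/2$. Layer $t$ consists of $N$ links. Their receivers are at $o_t$, and their transmitters are on the side $o_to_{t+1}$ at distance $\delta$ from $o_{t+1}$. Every noise power is $\delta^{-\alpha/2}$.

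Dividing all gains and noise powers by $\delta^{-\alpha/2}$ leaves the SINRs unchanged. It gives a partitioned network with $K=3N$ singleton classes. The gain from layer $t$ to layer $t+1$ is $\mu=\delta^{-\alpha/2}$. Every other transmitter–receiver distance is at least $1/2$, so the other cross gains are at most $\eta=2^\alpha\delta^{\alpha/2}$.

Given a single dual of accuracy $(A,B)$, let $k$ minimize its noise, and let $\boldsymbol\pi$ be the indicator of the layer after that of $k$. Lemma 2 applies with $\tau=N$. The right side of (7) does not depend on the dual, and it tends to $1/A+N/A^2>B$ as $\delta\to0$. For small enough $\delta$, no such dual exists. ∎
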